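\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage[round]{natbib}
\usepackage{enumerate}
\usepackage{hyperref}
\hypersetup{colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Matching markets with congested middlemen:\\ equilibrium with one rationed trade per middleman}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study matching markets in which a buyer and a seller trade either directly or through one middleman, and each middleman has a capacity and a convex cost of volume. Such a market may have no competitive equilibrium. We prove that there are always prices, and a single fee for each middleman, at which all markets clear once each middleman turns away at most one trade. This holds for unit-demand buyers with continuous utilities and bounded willingness to pay, and for quasi-linear multi-unit buyers with gross substitutes valuations, whatever the numbers of buyers and sellers. With unit demand, excluding at most one buyer per middleman therefore yields a non-empty core under transferable utility, and a stable three-sided matching in the model with capacities and no transfers. The number of exclusions is best possible in both cases. If a trade may need up to $d$ middlemen, it suffices to ration as many trades as there are middlemen and to adjust each middleman's volume by at most $2d-1$.
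\end{abstract}

\newpage
\section{Introduction}

Buyers and sellers of indivisible goods often rely on a middleman whose time is limited. A realtor can close only so many sales in a season, and a carrier can move only so many loads. When one buyer-seller pair hires such a middleman, less of her service is left for all other pairs. The market must then allocate two scarce and complementary resources, the goods and the mediation. We ask how far it can be from having a competitive equilibrium or a core allocation.

Without middlemen, the assignment game of \citet{ss71} has a non-empty core, which is supported by competitive prices. Equilibria continue to exist with income effects \citep{g84} and with multi-unit buyers who regard the goods as gross substitutes \citep{kc82}. A third side destroys these results. The core may be empty under transferable utility \citep{kw82}, and stable matchings may fail to exist without transfers \citep{a88}. Existence has been recovered by restricting the surpluses \citep{q91,s97} or the form of the constraints on trade \citep{kv20}.

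\citet{abs23} found a three-sided market that needs no additive structure on the surpluses. In their model each middleman can serve the whole market, and the cost of serving a pair does not depend on her other business. They proved that the core is non-empty by giving every pair free access to its best middleman. This argument is unavailable once a capacity binds or marginal costs rise. In fact, a single middleman with a limited capacity can make the core empty, however large that capacity is (Example \ref{ex:cycle}).

The general theory of approximate equilibrium says little about this situation. The Shapley--Folkman approach \citep{s69,b72} bounds the number of unsatisfied agents by the number of commodities, and here every seller's good is a separate commodity. \citet{nv24} bound the excess demand good by good, and \citet{nv18} obtain stable matchings by changing each capacity slightly. When each seller owns one unit, a guarantee of this kind allows an error as large as her entire supply. The approximate cores of \citet{kw82} require many replicas of a fixed set of types.

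A different literature rounds fractional matchings under side constraints. \citet{bbgs11} treat one budget constraint, \citet{grsz14} treat a fixed number of them, and \citet{hst26} balance $k$ colours in a perfect matching with an error of order $k^2$; see also the recent preprint \citet{fair27} and its references. Rounding controls the value or the composition of a matching. It does not by itself give prices at which the rounded matching clears the market, because a good that is dropped in the rounding may carry a positive price.

Our main result is that the whole failure of equilibrium can be confined to one trade per middleman (Theorem \ref{thm:main}). Suppose that every trade uses at most one middleman, that costs are convex in volume, and that buyers have unit demand or gross substitutes valuations. Under standard continuity and boundedness conditions, there are prices and uniform fees at which each middleman turns away at most one of the trades demanded, and the remaining trades clear all markets exactly. No capacity is exceeded, every middleman maximizes her profit, every good with a positive price is sold, and no direct trade is refused. A market with ten brokers and a million heterogeneous traders is thus within ten trades of an exact equilibrium.

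We draw two consequences for buyers with unit demand. Under transferable utility, the core becomes non-empty after at most one buyer per middleman is excluded (Theorem \ref{thm:core}). For every profile of positive capacities there are markets in which no smaller number of agents will do (Proposition \ref{prop:sharp}). Without transfers, the same number of exclusions yields a stable three-sided matching for arbitrary rankings of the trades (Theorem \ref{thm:stable}). We also treat markets with any number of sides, in which a trade needs up to $d$ middlemen. The number of rationed trades is still at most the number of middlemen, provided that each middleman's volume may be adjusted by $2d-1$ units (Theorem \ref{thm:multi}).

The proof applies a fixed point theorem without convexifying demand. At the fixed point, the fractional allocation is supported on a single profile of demanded bundles, and a counting argument shows that this profile has at most one trade too many at each middleman. The idea of selecting one choice per agent around a fixed point comes from the colourful lemmas of \citet{g84} and \citet{su99}, which were extended to other polytopes by \citet{fz19} and \citet{abbsz22}. The connectivity of matroids is used for related purposes by \citet{km05} and \citet{ab06}. Our assumption on demand sets follows the discrete convexity approach of \citet{dkm01}.

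Section \ref{sec:prel} collects the tools and Section \ref{sec:model} describes the market. Section \ref{sec:eq} proves the main theorem. Sections \ref{sec:core} and \ref{sec:stable} apply it to the core and to stable matchings. Section \ref{sec:multi} deals with several middlemen per trade, and Section \ref{sec:conc} lists some open questions.

\section{Preliminaries}
\label{sec:prel}

For a vector $x$ and a set $T$ of indices, write $x(T)=\sum_{t\in T}x_t$. A \emph{TU game} on a finite set $N$ is a function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. An allocation $x\in\mathbb{R}^N$ is \emph{coalitionally rational} if $x(T)\ge v(T)$ for every $T\subseteq N$. It is in the \emph{core} if, in addition, $x(N)=v(N)$. We denote by $\sigma(v)$ the least value of $x(N)-v(N)$ over all coalitionally rational $x$. This is the smallest subsidy that stabilizes the grand coalition, and it is zero exactly when the core is non-empty.

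We abbreviate $X\cup\{e\}$ to $X+e$ and $X\setminus\{e\}$ to $X-e$. A non-empty family $D$ of subsets of a finite set $E$ is a \emph{generalized matroid} (or is M$^\natural$-convex) if, for all $X,X'\in D$ and $e\in X\setminus X'$, one of the following holds:
\begin{itemize}
\item $X-e$ and $X'+e$ belong to $D$;
\item $X-e+e'$ and $X'+e-e'$ belong to $D$ for some $e'\in X'\setminus X$.
\end{itemize}
Two properties are immediate from the definition. Every non-empty family of sets of size at most one is a generalized matroid. Given generalized matroids on disjoint ground sets, the unions of one member from each also form a generalized matroid. We use three known facts.

\begin{fact}[\citealp{t85}; \citealp{ms99}]
\label{fact:pad}
Let $D$ be a generalized matroid on $E$, let $n\ge|E|$, and let $Z$ be a finite set disjoint from $E$ with $|Z|\ge n$. The sets $X\cup Y$ with $X\in D$, $Y\subseteq Z$ and $|X|+|Y|=n$ are the bases of a matroid of rank $n$.
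\end{fact}

\begin{fact}[see \citealp{b92}]
\label{fact:conn}
Given a matroid of rank $n\ge1$, let $\mathcal{K}$ be the set of probability vectors whose support is contained in some basis. Then $\mathcal{K}$ is $(n-2)$-connected. That is, for $1\le h\le n-1$, every continuous map from the boundary of an $h$-dimensional simplex to $\mathcal{K}$ extends to a continuous map from the simplex to $\mathcal{K}$.
\end{fact}

\begin{fact}[\citealp{fy03}]
\label{fact:gs}
Let $V:2^S\to\mathbb{R}$ satisfy the gross substitutes condition of \citet{kc82}. For every $p\in\mathbb{R}^S$, the sets $S'\subseteq S$ that maximize $V(S')-p(S')$ form a generalized matroid.
\end{fact}

\section{Matching markets with congested middlemen}
\label{sec:model}

The agents form three disjoint finite sets: the buyers $B$, the middlemen $M$ and the sellers $S$. Let $N=B\cup M\cup S$ and $J=|M|$. Each seller owns one indivisible good. There is a finite set $E$ of possible \emph{trades}. A trade involves one buyer, one seller and, except in Section \ref{sec:multi}, at most one middleman. It is \emph{mediated} if it involves a middleman and \emph{direct} otherwise. For any agent $t\in N$, the set of trades involving $t$ is denoted by $E_t$.

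Seller $k$ has a price $p_k\ge0$, measured net of her reservation value. Middleman $j$ has one fee $f_j\ge0$, which applies to all the trades that she mediates.

Middleman $j$ can mediate at most $q_j$ trades, where $q_j$ is a positive integer. Mediating $n$ trades costs her $C_j(n)$. We assume that $C_j(0)=0$ and that the marginal costs $C_j(n)-C_j(n-1)$ are non-negative and non-decreasing. Her maximal profit at the fee $f_j$ is
\[
\pi_j(f_j)=\max\{nf_j-C_j(n): n=0,1,\ldots,q_j\},
\]
and her \emph{supply set} $Q_j(f_j)$ is the set of maximizers. By convexity, $Q_j(f_j)$ is an interval of integers. Its endpoints $q_j^-(f_j)\le q_j^+(f_j)$ are the left and right derivatives of the convex function $\pi_j$. They coincide unless $f_j$ equals one of the marginal costs, and $q_j^-(0)=0$.

At prices and fees $(p,f)\in\mathbb{R}^S_+\times\mathbb{R}^M_+$, buyer $i$ has a \emph{demand set} $D_i(p,f)$, which is a family of subsets of $E_i$. We assume throughout that:
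\begin{enumerate}
\item[(D1)] each $D_i(p,f)$ is a generalized matroid;
\item[(D2)] for each $X\subseteq E_i$, the set $\{(p,f):X\in D_i(p,f)\}$ is closed;
\item[(D3)] there is $L>0$ such that no member of $D_i(p,f)$ contains a trade involving a seller $k$ with $p_k\ge L$ or a middleman $j$ with $f_j\ge L$.
\end{enumerate}
These data form a \emph{market with congested middlemen}. The assumptions cover the following two kinds of buyers, who may be present in the same market.

A \emph{unit-demand buyer} has a utility $U_i(e,p,f)$ for each $e\in E_i$ and utility zero for not trading, and she demands her best alternatives. Condition (D1) is automatic. Conditions (D2) and (D3) hold if $U_i$ is continuous in $(p,f)$ and is negative whenever the price or the fee of the trade is at least $L$. Utility need not be quasi-linear.

A \emph{gross substitutes buyer} has a valuation $V_i$ as in Fact \ref{fact:gs}, at least one trade with each seller, and a transaction cost for each trade. She chooses trades with distinct sellers so as to maximize the value of the goods minus prices, fees and transaction costs. She therefore buys each good through a cheapest route, and Fact \ref{fact:gs} applies to her bundles of goods at the resulting total prices. To check (D1), take demanded sets $X,X'$ and $e\in X\setminus X'$. If $X'$ contains a trade with the same seller as $e$, exchange these two trades. Otherwise use the exchange given by Fact \ref{fact:gs}. Condition (D2) follows from continuity, and (D3) holds because marginal values are bounded.

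\begin{definition}
\label{def:eq}
An \emph{equilibrium with rationing} consists of prices and fees $(p,f)$, a set $\mu\subseteq E$ of executed trades and a set $R\subseteq E\setminus\mu$ of rationed trades such that
\begin{enumerate}[(i)]
\item $(\mu\cup R)\cap E_i\in D_i(p,f)$ for every buyer $i$;
\item $|\mu\cap E_k|\le1$ for every seller $k$, with equality if $p_k>0$;
\item $|\mu\cap E_j|\in Q_j(f_j)$ for every middleman $j$.
\end{enumerate}
It is a \emph{competitive equilibrium} if $R=\emptyset$.
\end{definition}

Thus $R$ is the entire excess demand. All sellers, all middlemen and all buyers with no trade in $R$ obtain an optimal choice at the going prices.

The transferable utility case will be called an \emph{assignment market with congested middlemen}. Here $E=B\times(M\cup\{0\})\times S$, where $0$ stands for direct trade and $f_0=0$. Each trade $e=(i,j,k)$ has a surplus $a_e\ge0$, net of any cost specific to that trade. Buyers have unit demand, with $U_i(e,p,f)=a_e-p_k-f_j$. A \emph{$T$-matching} is a set of trades among members of $T\subseteq N$ that contains at most one trade of each buyer and each seller, and at most $q_j$ trades of each middleman $j$. Such a market $\gamma$ induces the game
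\begin{equation}
\label{eq:game}
v_\gamma(T)=\max\Big\{a(\nu)-\sum_{j\in M\cap T}C_j(|\nu\cap E_j|):\ \nu\text{ is a $T$-matching}\Big\}.
\end{equation}
The model of \citet{abs23} corresponds to $C_j\equiv0$ and $q_j>|S|$ for all $j$. Our examples respect the natural condition that a mediated trade yields at least as much as the corresponding direct trade, but our theorems do not need it.

The next example shows that one limited capacity is enough to empty the core.

\begin{example}
\label{ex:cycle}
There are buyers $b_1,\ldots,b_n$, sellers $s_1,\ldots,s_n$, and one middleman $m$ with zero costs and capacity $q$, where $0<q<n$. Indices are taken modulo $n$. The pair $(b_h,s_{h+1})$ generates $n-1$, with or without the middleman. The pair $(b_h,s_h)$ generates $n$ with the middleman. All other surpluses are zero.

The productive pairs form a cycle, which has two perfect matchings. One exceeds the capacity and the other is worth $n(n-1)$. A matching with at most $n-1$ productive trades is worth no more than that. Hence $v_\gamma(N)=n(n-1)$.

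Now give weight $1/n$ to each of the $n$ coalitions made of $m$ and $q$ consecutive pairs $(b_h,s_h)$, and weight $1-q/n$ to each coalition $\{b_h,s_{h+1}\}$. Every agent has total weight one. Therefore any coalitionally rational $x$ satisfies
\[
x(N)\ge qn+(n-q)(n-1)=v_\gamma(N)+q,
\]
so that $\sigma(v_\gamma)\ge q$ and the core is empty.
\end{example}

\section{Competitive equilibria with rationing}
\label{sec:eq}

This section is devoted to the following result.

\begin{theorem}
\label{thm:main}
Consider a market with congested middlemen that satisfies (D1)--(D3) and in which every trade involves at most one middleman. It has an equilibrium with rationing $(p,f,\mu,R)$ such that
\begin{enumerate}[(a)]
\item every trade in $R$ is mediated, and $|R\cap E_j|\le1$ for every middleman $j$;
\item if $C_j\equiv0$ and $R\cap E_j\ne\emptyset$, then $|\mu\cap E_j|=q_j$.
\end{enumerate}
\end{theorem}

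We first pad the demanded sets so that they have a common size, which exceeds the dimension of the price space by one. This gives a continuous approximate selection from demand (Lemma \ref{lem:select}), and then a fractional equilibrium with a small support (Lemma \ref{lem:frac}). Neither lemma uses the assumption that a trade has at most one middleman.

By adding sellers who take part in no trade, and whose prices do not affect demand, we may assume that $r=|S|$ satisfies $r\ge\max\{|E|,1\}$. These sellers can be discarded at the end. For each seller $k$, introduce a set $Z_k$ of $r+J$ \emph{null trades}. A null trade has no buyer and no middleman, and it indicates that the good stays unsold. Put
\[
\bar E_k=E_k\cup Z_k,\qquad \bar E=\bigcup_{k\in S}\bar E_k,\qquad Z(p)=\bigcup_{k:\,p_k=0}Z_k .
\]
The $r$ sets $\bar E_k$ partition $\bar E$.

Let $\Lambda=L+2$. We parametrize prices and fees by the polytope
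\[
P=\{t\in\mathbb{R}^S_+:t(S)=r\Lambda\}\times[0,\Lambda]^M,
\]
which has dimension $r-1+J$ and is equipped with the maximum norm. The point $\omega=(t,f)$ represents the fees $f$ and the prices
\[
p_k(t)=\max_{l\in S}t_l-t_k .
\]
At least one of these prices is zero, and $t_k=0$ implies $p_k(t)\ge\Lambda$.

Let $D(\omega)$ be the family of all $X\subseteq E$ such that $X\cap E_i\in D_i(p(t),f)$ for every buyer $i$. By (D1) it is a generalized matroid. For $r\le n\le r+J$, define
\begin{align*}
\mathcal{G}_n(\omega)&=\{X\cup Y: X\in D(\omega),\ Y\subseteq Z(p(t)),\ |X|+|Y|=n\},\\
\mathcal{K}_n(\omega)&=\{\lambda\in\mathbb{R}^{\bar E}_+:\lambda(\bar E)=r,\ \operatorname{supp}\lambda\subseteq G\text{ for some }G\in\mathcal{G}_n(\omega)\}.
\end{align*}
Since $|E|\le n\le|Z(p(t))|$, these sets are non-empty and have three properties.
\begin{enumerate}
\item[(K1)] $\mathcal{K}_n(\omega)$ is $(n-2)$-connected, by Facts \ref{fact:pad} and \ref{fact:conn}.
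\item[(K2)] $\mathcal{K}_n(\omega)\subseteq\mathcal{K}_{n+1}(\omega)$ for $n<r+J$, because one more null trade can be added to any member of $\mathcal{G}_n(\omega)$.
\item[(K3)] Each $\omega$ has an open neighbourhood $O(\omega)$ in $P$ such that $\mathcal{G}_n(\omega')\subseteq\mathcal{G}_n(\omega)$, and hence $\mathcal{K}_n(\omega')\subseteq\mathcal{K}_n(\omega)$, for all $\omega'\in O(\omega)$ and all $n$. Indeed, by (D2) each of the finitely many sets outside $D(\omega)$ remains undemanded near $\omega$, and positive prices remain positive.
\end{enumerate}

Finally, let $\Gamma_j$ consist of $0$, $\Lambda$ and the marginal costs of middleman $j$ that lie between them. For $\omega=(t,f)$, put
\[
H(\omega)=\{j\in M: f_j\notin\Gamma_j\}.
\]
Every middleman in $H(\omega)$ has a unique optimal volume.

\begin{lemma}
\label{lem:select}
For every $\delta>0$ there is a continuous map $\phi:P\to\mathbb{R}^{\bar E}_+$ with the following property. For each $\omega\in P$ there is $\omega'\in P$ such that $\|\omega-\omega'\|\le\delta$ and $\phi(\omega)\in\mathcal{K}_{r+|H(\omega)|}(\omega')$.
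\end{lemma}

\begin{proof}
Given $\eta>0$, intersect each $O(\omega)$ with the open ball of radius $\eta$ around $\omega$. These sets form an open cover of $P$. By the Lebesgue number lemma, there is $\theta(\eta)\in(0,\eta)$ such that every subset of $P$ of diameter at most $\theta(\eta)$ lies in one of them. Set $\delta_{\dim P}=\delta$ and, going downwards, $\delta_{h-1}=\theta(\delta_h/2)/3$. Then $\delta_{h-1}<\delta_h/6$.

Cut $P$ along all hyperplanes $f_j=g$ with $g\in\Gamma_j$, and subdivide the resulting polytopal complex into a triangulation whose simplices have diameter at most $\delta_0$. On a simplex $\tau$, the coordinate $f_j$ either is constant with a value in $\Gamma_j$, or avoids $\Gamma_j$ on the whole relative interior. So $H(\omega)$ takes a constant value $H(\tau)$ on the relative interior of $\tau$, and $H(\tau')\subseteq H(\tau)$ for every face $\tau'$ of $\tau$. Since the fees of the middlemen outside $H(\tau)$ are constant on $\tau$,
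\begin{equation}
\label{eq:dim}
\dim\tau\le r-1+|H(\tau)| .
\end{equation}

By induction on the dimension, we define $\phi$ on each simplex $\tau$, together with a point $\omega_\tau$ that is within $\delta_{\dim\tau}$ of every point of $\tau$, so that
\[
\phi(\tau)\subseteq\mathcal{K}_{r+|H(\tau)|}(\omega_\tau).
\]
If $\tau$ is a vertex, take $\omega_\tau=\tau$ and any value in this set.

Let $\dim\tau=h\ge1$. The points $\omega_{\tau'}$ attached to the facets of $\tau$ are at mutual distance at most $2\delta_{h-1}+\delta_0\le\theta(\delta_h/2)$. Hence there is a point $\omega_\tau$ such that all of them lie in $O(\omega_\tau)$ and within $\delta_h/2$ of $\omega_\tau$. The distance from $\omega_\tau$ to any point of $\tau$ is at most $\delta_h/2+\delta_{h-1}+\delta_0<\delta_h$. By (K2) and (K3), $\phi$ maps the boundary of $\tau$ into $\mathcal{K}_{r+|H(\tau)|}(\omega_\tau)$. By (K1) and (\ref{eq:dim}), it extends continuously to $\tau$ with values in the same set.

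This defines $\phi$ on $P$. For a given $\omega$, take $\omega'=\omega_\tau$, where $\tau$ is the simplex that has $\omega$ in its relative interior.
\end{proof}

The next lemma produces a fractional equilibrium. Its essential feature is that the whole support lies in one padded demand profile $G$.

\begin{lemma}
\label{lem:frac}
Let $0\le\varepsilon<1$. There are a point $\omega=(t,f)\in P$, a set $H\subseteq M$, a set $G\in\mathcal{G}_{r+|H|}(\omega)$ and a vector $\lambda\in\mathbb{R}^{\bar E}_+$ with support in $G$ such that
\begin{enumerate}[(i)]
\item $\lambda(\bar E_k)=1$ for every $k\in S$;
\item $q_j^-(f_j)\le\lambda(E_j)\le q_j^+(f_j)+\varepsilon$ for every $j\in M$;
\item for every $j\in H$ we have $\lambda(E_j)=n_j+\varepsilon$ for some $n_j\in Q_j(f_j)$, with $n_j=q_j$ if $C_j\equiv0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$ and take $\phi$ from Lemma \ref{lem:select}. To each $\omega\in P$ assign the set of points $(\tilde t,\tilde f)\in P$ that maximize
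\[
-\sum_{k\in S}\tilde t_k\,\lambda(\bar E_k)+\sum_{j\in M}\Big[\tilde f_j\big(\lambda(E_j)-\varepsilon\big)-\pi_j(\tilde f_j)\Big],\qquad\text{where }\lambda=\phi(\omega).
\]
The objective is jointly continuous and is concave in $(\tilde t,\tilde f)$. Kakutani's theorem gives a fixed point $\omega=(t,f)$. Let $\lambda=\phi(\omega)$ and $H=H(\omega)$. By Lemma \ref{lem:select}, we have $\lambda(\bar E)=r$, and the support of $\lambda$ lies in some $G\in\mathcal{G}_{r+|H|}(\omega')$, where $\omega'=(t',f')$ is within $\delta$ of $\omega$.

Consider the goods. If $t_k=0$, then $p_k(t')\ge\Lambda-2\delta>L$, so $\lambda(\bar E_k)=0$ by (D3) and the definition of $Z(p(t'))$. If $t_k>0$, the optimality of $t$ implies that $k$ minimizes $\lambda(\bar E_k)$ over $S$. Consequently, if some coordinate of $t$ were zero, all the numbers $\lambda(\bar E_k)$ would be zero, although their sum is $r$. So all coordinates of $t$ are positive and these $r$ numbers are equal. This gives (i).

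Consider next the fees. The optimality of $f_j$ gives
\[
\lambda(E_j)-\varepsilon\ge q_j^-(f_j)\ \text{ if }f_j>0,\qquad
\lambda(E_j)-\varepsilon\le q_j^+(f_j)\ \text{ if }f_j<\Lambda .
\]
If $f_j=0$, the lower bound in (ii) holds because $q_j^-(0)=0$. If $f_j=\Lambda$, then $f'_j>L$, so $\lambda(E_j)=0$ by (D3) and the upper bound holds. This gives (ii). For $j\in H$ both displayed inequalities apply, and $Q_j(f_j)$ is a singleton, equal to $\{q_j\}$ when $C_j\equiv0$. This gives (iii).

It remains to replace $\omega'$ by $\omega$. Let $\delta$ tend to zero along a sequence for which $H$, $G$ and all the sets $Q_j(f_j)$ are constant, and $\omega$ and $\lambda$ converge. The points $\omega'$ have the same limit as the points $\omega$. By (K3), $G$ belongs to $\mathcal{G}_{r+|H|}$ at the limit point. A volume that is optimal along the sequence is optimal at the limit fee. Hence (i)--(iii) hold in the limit.
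\end{proof}

We can now prove the theorem. A small positive $\varepsilon$ forces each middleman in $H$ to have one trade more than her volume. These trades use up all the $|H|$ spare elements of $G$, so no other trade has to be refused.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:frac} with $\varepsilon=1/(J+2)$, and let $p=p(t)$. Put $G_j=G\cap E_j$ for $j\in H$, and let $G_0$ be the rest of $G$. Since a trade has at most one middleman, these sets partition $G$. Write $n(H)=\sum_{j\in H}n_j$.

\emph{Step 1: the sizes of the parts.} By Lemma \ref{lem:frac}(i), no coordinate of $\lambda$ exceeds one. For $j\in H$ we have $\lambda(G_j)=n_j+\varepsilon$, so $|G_j|\ge n_j+1$. Also $\lambda(G_0)=r-n(H)-|H|\varepsilon$ and $|H|\varepsilon<1$, so $|G_0|\ge r-n(H)$. These lower bounds add up to $r+|H|=|G|$. Each of them is therefore an equality:
\begin{equation}
\label{eq:count}
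|G_j|=n_j+1\quad(j\in H),\qquad |G_0|=r-n(H).
\end{equation}

\emph{Step 2: the middlemen outside $H$.} By (\ref{eq:count}), $\sum_{e\in G_0}(1-\lambda_e)=|H|\varepsilon$. If $j\notin H$, then $G\cap E_j\subseteq G_0$. Together with Lemma \ref{lem:frac}(ii), this gives
\[
q_j^-(f_j)\le\lambda(E_j)\le|G\cap E_j|\le\lambda(E_j)+|H|\varepsilon<q_j^+(f_j)+1 .
\]
Hence $|G\cap E_j|\in Q_j(f_j)$.

\emph{Step 3: the rationed trades.} Consider the polytope of all $\xi\in\mathbb{R}^G_+$ such that
\[
\xi(G\cap\bar E_k)=1\quad(k\in S),\qquad \xi(G_j)\ge n_j\quad(j\in H).
\]
It contains the restriction of $\lambda$ to $G$. Each variable appears in one seller constraint and in at most one middleman constraint, so the constraint matrix is totally unimodular, as in a transportation problem. The function $\sum_{j\in H}\xi(G_j)$ therefore attains its minimum at the indicator vector of some set $G^*\subseteq G$. The minimum is an integer and is at most $n(H)+|H|\varepsilon<n(H)+1$. It follows that $|G^*\cap G_j|=n_j$ for every $j\in H$.

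The set $G^*$ has one element for each seller, so it has $r-n(H)$ elements in $G_0$. By (\ref{eq:count}), $G^*$ contains all of $G_0$ and omits exactly one element of each $G_j$ with $j\in H$. Define
\[
\mu=G^*\cap E,\qquad R=G\setminus G^* .
\]
Then $R$ consists of one trade of each middleman in $H$, which proves (a).

We check Definition \ref{def:eq}. Condition (i) holds because $\mu\cup R=G\cap E\in D(\omega)$. Each seller $k$ has exactly one element in $G^*$, and this element can be a null trade only if $p_k=0$. This is condition (ii). Condition (iii) holds for $j\in H$ because $|\mu\cap E_j|=n_j$, and for $j\notin H$ by Step 2. Finally, (b) follows from Lemma \ref{lem:frac}(iii).
\end{proof}

\begin{example}[Example \ref{ex:cycle} revisited]
Set all prices to zero and the fee to one. Each buyer $b_h$ can obtain at most $n-1$, and does so by buying either from $s_{h+1}$ directly or from $s_h$ through the middleman. Let $b_1,\ldots,b_q$ use the middleman and let $b_{q+1},\ldots,b_{n-1}$ trade directly. The middleman works at capacity, and the only unsold good, that of $s_{q+1}$, has price zero. With $R=\{(b_n,m,s_n)\}$, this is an equilibrium with one rationed trade.
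\end{example}

\section{The core of a market with congested middlemen}
\label{sec:core}

We return to the game (\ref{eq:game}). With unit demand, refusing a trade amounts to excluding its buyer, and what remains is an exact equilibrium. Let $\bar a_j=\max_{e\in E_j}a_e$ be the largest surplus of a single trade mediated by $j$.

\begin{theorem}
\label{thm:core}
Let $\gamma$ be an assignment market with $J$ congested middlemen. There is a set $B_R$ of at most $J$ buyers with the following properties.
\begin{enumerate}[(i)]
\item The market without $B_R$ has a competitive equilibrium $(p,f,\mu)$, whose payoffs are in the core of the subgame of $v_\gamma$ on $N\setminus B_R$.
\item These payoffs extend to a coalitionally rational allocation of $v_\gamma$ that gives $B_R$ at most $\sum_{j\in M}\bar a_j$ in total. In particular, both $\sigma(v_\gamma)$ and $v_\gamma(N)-v_\gamma(N\setminus B_R)$ are at most $\sum_{j\in M}\bar a_j$.
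\item If $C_j\equiv0$ and $q_j\ge q>0$ for all $j$, then $|B_R|\le|\mu|/q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $(p,f,\mu,R)$ from Theorem \ref{thm:main}, and let $B_R$ be the set of buyers of the trades in $R$. By unit demand, each of them has one trade in $R$ and none in $\mu$. So $(p,f,\mu)$ is a competitive equilibrium of the market without $B_R$. Define $x\in\mathbb{R}^N_+$ by
\[
x_i=\max\Big\{0,\ \max_{j\in M\cup\{0\},\,k\in S}(a_{ijk}-p_k-f_j)\Big\},\qquad x_j=\pi_j(f_j),\qquad x_k=p_k
\]
for $i\in B$, $j\in M$ and $k\in S$. The value of any $T$-matching $\nu$ can be written as
\begin{multline*}
\sum_{(i,j,k)\in\nu}(a_{ijk}-p_k-f_j)+\sum_{(i,j,k)\in\nu}p_k\\
+\sum_{j\in M\cap T}\big[f_j|\nu\cap E_j|-C_j(|\nu\cap E_j|)\big].
\end{multline*}
The three sums are at most $x(B\cap T)$, $x(S\cap T)$ and $x(M\cap T)$, respectively. Hence $x$ is coalitionally rational. For $T=N\setminus B_R$ and $\nu=\mu$, Definition \ref{def:eq} makes all three bounds tight. Thus $x(N\setminus B_R)=v_\gamma(N\setminus B_R)$, which proves (i).

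If $(i,j,k)\in R$, then $x_i=a_{ijk}-p_k-f_j\le\bar a_j$. The trades in $R$ have distinct middlemen, so $x(B_R)\le\sum_j\bar a_j$. Statement (ii) now follows from
\[
v_\gamma(N\setminus B_R)\le v_\gamma(N)\le x(N)=v_\gamma(N\setminus B_R)+x(B_R).
\]
Statement (iii) follows from Theorem \ref{thm:main}(b).
\end{proof}

Buyers and sellers play symmetric roles in (\ref{eq:game}), so a non-empty core can also be obtained by excluding at most $J$ sellers. If $C_j\equiv0$ and $q_j>|S|$, middleman $j$ is never at capacity and refuses no trade. When this holds for all middlemen we get $B_R=\emptyset$, and we recover the non-emptiness of the core proved by \citet{abs23}.

The next result shows that the number of exclusions cannot be reduced. It also shows that small changes in the capacities cannot take the place of exclusion.

\begin{proposition}
\label{prop:sharp}
For every $J\ge1$ and all positive capacities $q_1,\ldots,q_J$, there is an assignment market with zero costs in which the core remains empty after any set of fewer than $J$ agents is removed. If all capacities equal $q$, the market can be chosen to have either one of the following additional properties:
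\begin{enumerate}[(i)]
\item $\sigma(v_\gamma)\ge\frac{q}{q+1}\sum_{j\in M}\bar a_j$;
\item the core remains empty whenever each capacity is changed by less than $q$.
\end{enumerate}
\end{proposition}

\begin{proof}
For each $j$, take a separate copy $N_j$ of Example \ref{ex:cycle} with middleman $j$, capacity $q_j$ and some $n>q_j$. Pairs from different copies generate nothing. A pair served by the middleman of another copy generates its direct surplus. Then $v_\gamma(T)=\sum_jv_\gamma(T\cap N_j)$ for every coalition $T$.

If fewer than $J$ agents are removed, some $N_j$ is left intact. By additivity, a core allocation of the remaining game would give $N_j$ exactly $v_\gamma(N_j)$, which Example \ref{ex:cycle} rules out.

For (i), take $n=q+1$ in every copy. Then $\bar a_j=q+1$ and $\sigma(v_\gamma)\ge Jq$. For (ii), take $n=2q$. Every modified capacity is then strictly between $0$ and $n$, so Example \ref{ex:cycle} still applies.
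\end{proof}

\section{Stable matchings without transfers}
\label{sec:stable}

Theorem \ref{thm:main} does not require prices to be sums of money. They can also be admission thresholds, as when students are matched with supervisors and a few sponsors each fund a limited number of the pairs.

In an \emph{ordinal market}, $E$ is the set of trades that are acceptable to all their participants, and each trade has at most one middleman. Each agent $t\in N$ ranks the trades in $E_t$ by arbitrary scores $u_t(e)>0$, with ties allowed. A \emph{matching} is a set $\mu\subseteq E$ with at most one trade of each buyer and each seller, and at most $q_j$ trades of each middleman $j$. A trade $e\notin\mu$ \emph{blocks} $\mu$ if each of its participants either has unused capacity or strictly prefers $e$ to one of her trades in $\mu$. A matching is \emph{stable} if no trade blocks it.

\begin{theorem}
\label{thm:stable}
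Every ordinal market has a set $B_R$ of buyers and a matching $\mu$ such that $\mu$ is a stable matching of the market without $B_R$, and $|B_R|$ is at most the number of middlemen who are at full capacity in $\mu$.
\end{theorem}

\begin{proof}
Set $C_j\equiv0$ for all $j$. Call a trade $e$ \emph{admissible} at $(p,f)$ if $u_k(e)\ge p_k$ for its seller $k$ and, when it is mediated, $u_j(e)\ge f_j$ for its middleman $j$. Call it \emph{strictly admissible} if these inequalities are strict. Let $D_i(p,f)$ contain $\{e\}$ whenever $e\in E_i$ is admissible and no strictly admissible trade in $E_i$ has a higher score for $i$. Let it contain $\emptyset$ whenever no trade in $E_i$ is strictly admissible.

This is a non-empty family of sets of size at most one, so (D1) holds. Admissibility is a closed condition and strict admissibility is an open one, which gives (D2). Condition (D3) holds for any $L$ above all the scores. Apply Theorem \ref{thm:main}, and let $B_R$ be the set of buyers of the trades in $R$. Then $\mu$ is a matching of the market without $B_R$, and the bound on $|B_R|$ follows from (a) and (b).

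Suppose that a buyer $i\notin B_R$ would gain from a trade $e\in E_i\setminus\mu$. Then $e$ is not strictly admissible, which leaves two cases. If $p_k\ge u_k(e)>0$ for its seller $k$, then $k$ has a trade $e'\in\mu$. As $e'$ is admissible, $u_k(e')\ge p_k\ge u_k(e)$. If $f_j\ge u_j(e)>0$ for its middleman $j$, then $j$ is at full capacity, and each of her trades $e'\in\mu$ has $u_j(e')\ge f_j\ge u_j(e)$. In neither case does $e$ block $\mu$.
\end{proof}

One exclusion per middleman may again be necessary.

\begin{example}
Let $m$ have capacity one, and let the only trades be $e_1=(b_1,m,s_1)$, $e_2=(b_2,m,s_2)$ and the direct trade $e_3$ between $b_1$ and $s_2$. Suppose that $m$ prefers $e_2$ to $e_1$, that $s_2$ prefers $e_3$ to $e_2$, and that $b_1$ prefers $e_1$ to $e_3$. Any two trades share an agent, so a matching has at most one trade. The empty matching is blocked by every trade, and each trade is blocked by the next one in the cyclic order. In $J$ disjoint copies of this market, an agent must be removed from every copy before a stable matching exists.
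\end{example}

\section{Markets with several middlemen per trade}
\label{sec:multi}

A sale may require a broker, a lender and a carrier at once. We now allow each trade to involve up to $d\ge1$ middlemen, so that the sets $E_j$ may overlap. The rest of the model in Section \ref{sec:model} is unchanged. The number of rationed trades remains independent of the numbers of buyers and sellers, but the middlemen's volumes have to be adjusted.

\begin{theorem}
\label{thm:multi}
Suppose that (D1)--(D3) hold and that every trade involves at most $d$ middlemen. There is a tuple $(p,f,\mu,R)$ that satisfies conditions (i) and (ii) of Definition \ref{def:eq}, with $|R|\le J$ and
\[
q_j^-(f_j)-(2d-1)\le|\mu\cap E_j|\le q_j^+(f_j)+(2d-1)\qquad\text{for all }j\in M .
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:frac} with $\varepsilon=0$, and let $p=p(t)$. We round $\lambda$ by the method of \citet{bf81}.

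Suppose that $\lambda$ has $h>0$ fractional coordinates. Call a middleman $j$ \emph{active} if more than $2d$ of them belong to $E_j$. There are at most $dh/(2d+1)<h/2$ active middlemen. Since $\lambda(\bar E_k)=1$, a seller with one fractional coordinate has at least two, so there are at most $h/2$ such sellers. Hence some non-zero direction, supported on the fractional coordinates, preserves $\lambda(\bar E_k)$ for every seller and $\lambda(E_j)$ for every active middleman. Move in this direction until another coordinate reaches $0$ or $1$, and repeat.

The process ends at the indicator vector of a set $G^*\subseteq G$ with exactly one element for each seller. The sum $\lambda(E_j)$ changes only once $j$ is inactive. At that point it has at most $2d$ fractional terms, so its total change is less than $2d$. It starts in $[q_j^-(f_j),q_j^+(f_j)]$ and ends at an integer, which gives the stated bounds for $\mu=G^*\cap E$.

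Let $R=(G\setminus G^*)\cap E$. Then $|R|\le|G|-r=|H|\le J$. Conditions (i) and (ii) of Definition \ref{def:eq} follow as in the proof of Theorem \ref{thm:main}.
\end{proof}

Already for $d=2$, some adjustment of the volumes is unavoidable.

\begin{example}
There are three middlemen with capacity one and zero costs. For each two of them there is a group of $n$ separate buyer-seller pairs. Each pair has a single trade, which uses those two middlemen and gives the buyer utility one minus the price and the two fees.

Suppose that Definition \ref{def:eq} holds exactly, with $|R|\le n-2$. At most one trade is executed, so each group has a buyer who is neither served nor rationed. Her seller's good is unsold and has price zero. Since she is willing not to trade, the two fees of her group add up to at least one. Some middleman is idle and so has fee zero. The other two fees are then at least one each, and both of these middlemen must be working. They must share the only executed trade, whose buyer then has negative utility. This is a contradiction, so at least $n-1$ trades have to be rationed, although $J=3$.
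\end{example}

\section{Concluding remarks}
\label{sec:conc}

We have shown that, when buyers have unit demand or gross substitutes valuations and each trade uses at most one middleman, congestion creates an excess demand of at most one trade per middleman. Markets with few middlemen and many traders are therefore nearly competitive, even if no two traders are alike. The same theorem determines the worst-case number of exclusions needed for a non-empty core and for a stable three-sided matching.

Several questions remain. Our proof rests on a fixed point theorem, and we do not know whether an equilibrium as in Theorem \ref{thm:main} can be found in polynomial time when the number of middlemen is part of the input. The theorem does not say which buyers are rationed, and we have not studied the incentives to misreport that this choice creates. Finally, a rationed multi-unit buyer receives the rest of her demanded bundle and does not choose again. It would be interesting to know whether the same bound holds when she may revise her other purchases.

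\end{document}
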